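# From Prior to Optimal Rate: Quasi-Policy Iteration on Random MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-policy iteration (QPI) solves a Markov decision process (MDP) by correcting a prior for the transition matrix with one Bellman evaluation per iteration. Its known guarantee comes from a safeguard and equals that of value iteration. We determine its exact rate, without the safeguard, when the true kernel is a known kernel mixed with a random Garnet kernel, and we prove that no algorithm based on Bellman evaluations is faster. The relative error of the $k$-th iterate is $(1+o(1))\rho^k$ for an explicit $\rho$. On Garnet MDPs with $n$ states and branching $b$, we have $\rho=\gamma\sqrt{2/(b+1)-1/n}$ for every discount factor $\gamma$. Every adaptive randomized algorithm with the same number of evaluations has relative error at least $(1-o(1))\rho^k$. These results hold for $b$ at least polylogarithmic in $n$ and $k$ up to a power of $b$. We also show that QPI almost never converges superlinearly, and we give a variant that needs no safeguard on any MDP.

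## 1. Introduction

Value iteration (VI) [2] and policy iteration (PI) [3] are the two basic methods for the optimal control of MDPs. VI only evaluates the Bellman operator, but it slows down as the discount factor $\gamma$ approaches one. PI is Newton's method [4] and needs the transition matrix itself.

Many algorithms try to get more out of each Bellman evaluation. They use momentum [5], Anderson mixing [6], anchoring [7], deflation [8], or an approximate model of the dynamics [9, 10]. Kolarijani and Mohajerin Esfahani [1] proposed *quasi-policy iteration* (QPI). It takes a Newton step with the matrix closest to a prior among those satisfying two linear constraints of the true matrix. On random Garnet MDPs [11], they observed iteration counts nearly independent of $\gamma$. They left open how to explain this, how to dispense with the safeguard, and whether QPI is superlinear without secant conditions. A line-search quasi-Newton method with global linear and local superlinear convergence has since appeared [12].

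Behind this literature is a basic question: given a prior, how much progress can one Bellman evaluation buy? It is classical that VI, modulo constants, converges faster than $\gamma$ on mixing problems [13]. The lower bounds in [5, 7], however, concern worst-case chains and assume that the iterates stay in the span of past residuals. Methods with a prior violate this assumption. Average-case optimality is known for other problems within restricted classes of first-order methods [14, 15]. The closest bounds against arbitrary algorithms concern linear systems [16, 17] and use rotation-invariant random matrices. A Garnet kernel is sparse and nonnegative, so well-chosen exact queries can expose its individual entries. The Bellman equation is also nonlinear.

**Main contribution.** We answer the question for a nominal MDP with Garnet model error, including the leading constant.

1. **Exact rate of QPI.** Without a safeguard, the relative error of the $k$-th iterate is $(1+o(1))\rho^k$. The rate $\rho$ is determined by the size of the model error and a Frobenius norm of the nominal resolvent (Theorem 3.2(a, b)).
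2. **Optimality among all algorithms.** No choice of queries, randomization or computation does better (Theorem 3.2(c)). QPI is within one evaluation of optimal (Corollary 3.3). The main tool shows that exact adaptive queries reveal little about any row of the kernel (Lemma 4.1).
3. **No superlinear convergence.** With a fixed or recursive prior, QPI fails to be superlinear for almost every MDP and initial vector (Theorem 3.4).
4. **Convergence without a safeguard.** Keeping one row per state-action pair gives global convergence on every MDP (Proposition 3.5).

Section 2 sets up the model, and Section 3 states the results. The proofs are in Section 4, and Section 5 discusses their scope.

**Notations.** The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $x\in\mathbb R^n$, we write $|x|=\|x\|/\sqrt n$. The all-one vector is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$ is the centering projection. Row $i$ of a matrix $M$ is $M_i$. If rows are indexed by state-action pairs, $M^\pi$ consists of the rows $(s,\pi(s))$.

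## 2. Optimal control of random MDPs

Consider an MDP with $n$ states, $m$ actions, costs $c\in\mathbb R^{nm}$, a row-stochastic kernel $P\in\mathbb R^{nm\times n}$ and a discount factor $\gamma\in(0,1)$. The optimal value $v^\star$ is the fixed point of
$$[T(v)](s)=\min_a\{c_{sa}+\gamma P_{sa}v\}.$$
Greedy policies depend only on $\Pi v$, so we measure the error by
$$\operatorname{err}(v)=|\Pi(v-v^\star)|.$$
A lower bound on this quantity also bounds $\|v-v^\star\|_\infty$ from below.

A *Garnet kernel* $R$ with branching $b\le n$ has independent rows. Each row has a uniformly random support of size $b$ and is uniform on the probability simplex over that support. Its mean squared distance from the uniform distribution is
$$\sigma^2=\frac2{b+1}-\frac1n .$$
Fix a stochastic kernel $Q\in\mathbb R^{nm\times n}$ and $\omega\in(0,1]$. The true kernel and its mean, the *prior*, are
$$P=(1-\omega)Q+\omega R,\qquad \bar P=(1-\omega)Q+\tfrac\omega n\mathbf 1\mathbf 1^\top. \tag{1}$$
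The costs are independent, uniform on $[0,1]$, and independent of $R$. The case $\omega=1$ is the Garnet benchmark of [1].

Let $V(y)$ be the optimal value of the *nominal MDP* with kernel $\bar P$ and costs $y$. Let $\bar\pi$ be its optimal policy for the costs $c$, which is almost surely unique. Define
$$\Gamma^\pi=\Pi(I-\gamma\bar P^\pi)^{-1},\qquad \varphi=\frac{\|\Gamma^{\bar\pi}\|_F}{\sqrt{n-1}},\qquad \rho=\gamma\,\omega\,\sigma\,\varphi. \tag{2}$$

Our assumption on $Q$ limits how strongly it can funnel trajectories into one state. Let $K$ be the largest column sum of $(I-\gamma(1-\omega)Q^\pi)^{-1}$ over deterministic policies $\pi$. The following bounds hold for every $\gamma$.

- For Garnet MDPs, $K=\varphi=1$.
- If $Q$ is action-independent and doubly stochastic, then $K\le1/\omega$.
- If $Q$ makes arbitrary controlled nearest-neighbor moves on a $d$-dimensional grid, then $K\le\sum_{t\ge0}(1-\omega)^t(2t+1)^d=O_d(\omega^{-d-1})$.

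A *$q$-query algorithm* knows $c,\gamma,\omega,Q$ and $b$. It adaptively chooses $q$ vectors $v$, receives each product $Pv$ exactly, and outputs a vector $\hat v$. It may be randomized, and its choices need only be measurable. One query determines $T(v)$, the greedy policy and all action values.

## 3. Optimality of Quasi-Policy Iteration (QPI)

### 3.1. QPI algorithm

Let $\pi_k$ be greedy for $v_k$, and set $u_k=\Pi v_k$. The least-change correction of the prior is
$$\Delta_k=(P-\bar P)^{\pi_k}\,\frac{u_ku_k^\top}{\|u_k\|^2},$$
with $\Delta_k=0$ if $u_k=0$. It is the smallest matrix in Frobenius norm for which $\bar P^{\pi_k}+\Delta_k$ agrees with $P^{\pi_k}$ on $\mathbf 1$ and $v_k$. The next iterate solves
$$v(s)=\min_a\big\{c_{sa}+\gamma P_{sa}v_k+\gamma\bar P_{sa}(v-v_k)\big\}+\gamma[\Delta_k(v-v_k)](s). \tag{3}$$
If $\bar P^\pi=P_{\rm prior}$ for every $\pi$, this is precisely the update of [1]:
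$$v_{k+1}=v_k-(I-\gamma\widetilde P_k)^{-1}\big(v_k-T(v_k)\big),\qquad \widetilde P_k=P_{\rm prior}+\Delta_k. \tag{4}$$
Equation (3) extends it to action-dependent priors. Dropping $\Delta_k$ gives the *splitting iteration* of [9]. Starting from $v_0=0$, both methods compute $v_k$ with $k-1$ queries.

We begin with a deterministic criterion, valid for any stochastic $P$ and $\bar P$ (see Section 4.1).

**Proposition 3.1 (Contraction).** *Suppose that $\kappa:=\gamma\|P-\bar P\|\max_\pi\|\Gamma^\pi\|<1/3$. From any initial vector, (3) has a unique solution at every step, $v_k\to v^\star$, and*
$$\operatorname{err}(v_{k+1})\le3\kappa\operatorname{err}(v_k),\qquad |v_{k+1}-T(v_{k+1})|\le4\gamma\|P-\bar P\|\operatorname{err}(v_k).$$
*The same holds for the splitting iteration.*

### 3.2. Exact rate and lower bound

The following is our main result (see Section 4.2).

**Theorem 3.2 (Optimality).** *There is an absolute constant $\alpha>0$ with the following property. Fix $m$ and let $n\to\infty$ in model (1). Allow $b,\gamma,\omega,Q$ and $k\ge1$ to depend on $n$, subject to*
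$$kK\log n\le b^\alpha .$$
*Each of the following holds with probability tending to one.*

*(a) QPI without a safeguard is well defined and converges from every initial vector, with $\operatorname{err}(v_{j+1})\le b^{-1/3}\operatorname{err}(v_j)$ for all $j$.*

*(b) From $v_0=0$, both QPI and the splitting iteration satisfy*
$$\operatorname{err}(v_k)=(1+o(1))\,\rho^k\,|\Pi v^\star| .$$

*(c) The output of any given $(k-1)$-query algorithm satisfies*
$$\operatorname{err}(\hat v)\ge(1-o(1))\,\rho^k\,|\Pi v^\star| .$$

*The $o(1)$ terms and failure probabilities are uniform over the parameters and the algorithm.*

Since $\rho\le K\sigma\to0$, parts (b) and (c) give the following.

**Corollary 3.3 (One extra evaluation).** *Let $(q+2)K\log n\le b^\alpha$. For any $q$-query algorithm, QPI with $q+1$ queries is at least as accurate with probability tending to one.*

The lower bound covers momentum, Anderson and Broyden updates, recursive priors, nonnegativity constraints and randomized sketching. None of them improves even the leading constant in this range.

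Because the splitting iteration is optimal too, the theorem also identifies the source of QPI's speed. It comes from the prior and the constraint $P\mathbf 1=\mathbf 1$. The constraint at $v_k$ affects only lower-order terms.

### 3.3. Superlinear convergence

The next result answers the question in [1] about local superlinear convergence (see Section 4.3). The *recursive prior* means that $P_{\rm prior}$ is replaced by $\widetilde P_{k-1}$ at step $k\ge1$.

**Theorem 3.4 (No superlinear convergence).** *Fix $n\ge3$, $m$, $\gamma$ and a stochastic $P_{\rm prior}$. For Lebesgue-almost every $(P,c,v_0)$, iteration (4) is well defined with either the fixed or the recursive prior, and $\|v_k-v^\star\|^{1/k}$ does not tend to zero.*

### 3.4. Removing the safeguard on arbitrary MDPs

Outside Proposition 3.1, iteration (4) can cycle. Take $\gamma=2/3$ and three states. States 2 and 3 are absorbing, with costs 0 and 1. At state 1, one may move to state 3 at cost 0 or stay at cost 1. With prior $I$, fixed or recursive, the iterates alternate between $(0,0,3)$ and $(3,0,3)$, while $v^\star=(2,0,3)$.

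To avoid this, maintain a stochastic matrix $\widetilde P_k\in\mathbb R^{nm\times n}$ with one row per pair. Let it be the Frobenius projection of $\widetilde P_{k-1}$ onto
$$\{M:\ M\ge0,\ M\mathbf 1=\mathbf 1,\ Mv_k=Pv_k\},$$
and set $v_{k+1}=(I-\gamma\widetilde P_k^{\pi_k})^{-1}c^{\pi_k}$. This still uses one query per step.

**Proposition 3.5 (Global convergence).** *This iteration converges to $v^\star$ for every MDP, stochastic initial matrix and initial vector.*

The proof in Section 4.4 adapts the classical projection argument for Broyden's method [18]. Related model corrections appear in [10].

## 4. Technical Proofs

### 4.1. Proof of Proposition 3.1

The map $V$ is continuous and piecewise linear, with pieces $y\mapsto(I-\gamma\bar P^\pi)^{-1}y^\pi$. Integration along a segment gives, in any norm,
$$\|\Pi(V(y)-V(y'))\|\le\max_\pi\|\Gamma^\pi(y-y')^\pi\|. \tag{5}$$
Equation (3) says that $v_{k+1}=V(c+y_k)$, where
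$$y_k(s,a)=\gamma(P-\bar P)_{sa}u_k+\gamma t_k(P-\bar P)_{s,\pi_k(s)}u_k,\qquad t_k=\frac{u_k^\top(v_{k+1}-v_k)}{\|u_k\|^2}. \tag{6}$$
We take $t_k=0$ if $u_k=0$, and always for the splitting iteration. By (5), the scalar fixed-point equation for $t_k$ is a $\kappa$-contraction. It therefore has a unique solution.

We have $v^\star=V(c+\gamma(P-\bar P)v^\star)$ and $|t_ku_k|\le\operatorname{err}(v_k)+\operatorname{err}(v_{k+1})$. Thus (5) gives
$$\operatorname{err}(v_{k+1})\le\kappa\operatorname{err}(v_k)+\kappa|t_ku_k|\le2\kappa\operatorname{err}(v_k)+\kappa\operatorname{err}(v_{k+1}),$$
which implies the first bound. It follows that $y_k\to\gamma(P-\bar P)v^\star$, so $v_k\to v^\star$.

Finally, replacing $\bar P$ by $P$ and dropping $\Delta_k$ turns the right side of (3) into $T(v)$. At $v=v_{k+1}$, each change has size at most $\gamma\|P-\bar P\|\,|\Pi(v_{k+1}-v_k)|$. This gives the second bound. ∎

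### 4.2. Proof of Theorem 3.2

We first show that the model error acts like white noise on every vector an algorithm can compute. This determines the rate. We then show that each new increment of the splitting iteration is nearly unpredictable from all earlier answers. Conditioning on successive products is familiar from the Gaussian and Haar settings [15, 17, 19]. Here Lemma 4.1 replaces rotation invariance.

Put $L=kK\log n$. Write $x\lesssim y$ if $x\le L^Cy$ for all large $n$, with an absolute constant $C$. We choose $\alpha$ so small that all the finitely many powers $L^C$ used below are at most $b^{1/100}$. Put $\eta=b^{-1/7}$, so that $k\eta\to0$. Note that $1/(2b)\le\sigma^2\le2/b$.

Call an event *likely* if its probability is at least $1-1/L$. By Markov's inequality, a bound $\mathbb EZ\lesssim z$ for $Z\ge0$ makes $Z\lesssim z$ likely. We use $O(k)$ likely events, so they hold together with probability $1-O(1/\log n)$.

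#### 4.2.1. The nominal MDP and part (a)

Let $G^\pi=(I-\gamma(1-\omega)Q^\pi)^{-1}$. It is nonnegative, and its common row sum is at most its largest column sum. The uniform part of $\bar P$ changes values only by constants, so $\Gamma^\pi=\Pi G^\pi$. Hence $\Gamma^\pi$ has absolute row and column sums at most $2K$, and $\|\Gamma^\pi\|\le K$.

Entrywise, $\gamma(1-\omega)Q^\pi\le G^\pi$, so this matrix also has norm at most $K$. The identity $\Pi=\Pi(I-\gamma(1-\omega)Q^\pi)\Gamma^\pi$ now gives
$$\frac1{2K}\le\varphi\le K. \tag{7}$$

Put $\bar u=\Pi V(c)$ and $c_{\min}(s)=\min_ac_{sa}$. The nominal Bellman equation gives $|\Pi c_{\min}|\le(1+\sqrt mK)|\bar u|$. The left side concentrates at a positive constant. Thus it is likely that
$$1\lesssim|\bar u|\le\|\bar u\|_\infty\lesssim1. \tag{8}$$

Let $S$ be the set of states at which some action other than $\bar\pi(s)$ has nominal action value within $b^{-1/3}$ of the best. If $a\ne\bar\pi(s)$, deleting $(s,a)$ does not change $V(c)$. The value after deletion is independent of $c_{sa}$. The pair therefore puts $s$ in $S$ with probability at most $b^{-1/3}$, and it is likely that
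$$\#S\lesssim nb^{-1/3}. \tag{9}$$

From now on, fix costs satisfying (8) and (9), and fix the algorithm's random seed. Write
$$\Gamma=\Gamma^{\bar\pi},\qquad X=R-\mathbf 1\mathbf 1^\top/n,\qquad W=X^{\bar\pi}.$$
Then $P-\bar P=\omega X$. The rows of $X$ are independent and have mean zero. They satisfy $X_i\mathbf 1=0$, $\|X_i\|\le1$ and $\mathbb EX_i^\top X_i=\sigma^2\Pi/(n-1)$.

We use the following consequence of symmetrization and the matrix Khintchine inequality [20, Theorem 4.1.1]. For independent $n\times n$ random matrices $A_i$,
$$\mathbb E\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|\le C\sqrt{\log n}\;\mathbb E\max\Big\{\Big\|\sum_iA_i^\top A_i\Big\|,\Big\|\sum_iA_iA_i^\top\Big\|\Big\}^{1/2}. \tag{10}$$

A Garnet row can be written as $x^\top/(\mathbf 1^\top x)$, where $x$ has independent standard exponential entries on its support. With probability at least $1-n^{-30}$,
$$b/2\le\mathbf 1^\top x\le2b,\qquad\|x\|_\infty\le C\log n. \tag{11}$$
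Consequently $\mathbb E\max_i\|X_i\|^2\lesssim1/b$. Taking $A_i=X_i^\top X_i$ in (10), as in [21], gives $\mathbb E\|X\|^2\lesssim b^{-1}+b^{-1/2}(\mathbb E\|X\|^2)^{1/2}$. Hence
$$\mathbb E\|X\|^2\lesssim1/b. \tag{12}$$
Thus $\kappa\lesssim b^{-1/2}$ is likely, and Proposition 3.1 proves (a).

#### 4.2.2. Adaptive queries

Consider any procedure with at most $k$ rounds and at most two simultaneous queries per round. Let $\mathcal F_j$ be the information after round $j$, and let $\mathbb E_j$ denote conditional expectation given $\mathcal F_j$.

Once the queries are fixed, each coordinate of an answer depends on one row only. By induction, the rows are independent given $\mathcal F_j$. Moreover, the conditional law of a row depends only on $\mathcal F_{j-1}$ and that row's answers in round $j$.

The next lemma is in the spirit of the max-information bounds of [22]. No noise is added to the answers. Instead, a few coordinates of the row itself mask the others.

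**Lemma 4.1 (Adaptive concentration).** *If $f$ is $\mathcal F_j$-measurable, then for each row $i$, with probability at least $1-n^{-20}$,*
$$|X_if|\lesssim\sigma|f|+\|f\|_\infty/b .$$

*Proof.* We may center $f$. Condition on all other rows, and represent row $i$ by $x$ as above, with support $J$. Reveal $\mathbf 1^\top x$ first, and answer each subsequent query $z$ by $z^\top x$. Then $f$ is a function of $q\le2k+1$ adaptive linear measurements of $x$.

Perform Gaussian elimination with partial pivoting on $J$. At step $l$, subtract from the query multiples of the earlier vectors $g_r$, in order, so that it vanishes at the earlier pivots.

- If the remainder vanishes on $J$, record a blank.
- Otherwise, let $p_l\in J$ be the first index maximizing its absolute value on $J$. Rescale the remainder to a vector $g_l$ with $g_l(p_l)=1$, and record $p_l$ and $a_l=g_l^\top x$.

The record $\theta$ determines all answers, and therefore $f$. On (11), every $|a_l|\le2b$.

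Let $A$ be the set of pivots, and let $x'$ be $x$ with those coordinates set to zero. For fixed $J$, successively replace the integration variable $x(p_l)$ by $a_l$. Given the earlier record, this is a shear of the remaining variables, because $g_l$ vanishes at the earlier pivots. By Fubini's theorem, these substitutions preserve Lebesgue measure.

The density of $x$ is at most the product of the exponential densities of its nonpivot coordinates. Each support $J\supseteq A$ has probability $\binom nb^{-1}\le\binom{n-\#A}{b-\#A}^{-1}$. Let $\nu_A$ be the law of a vector with exponential entries on a uniform $(b-\#A)$-subset of $A^c$. Summing over supports and pivots, and integrating over the $a_l$, gives
$$\mathbb P\big(\mathbf 1^\top x\le2b,\ x'\in\mathcal B_\theta\big)\le(1+4bn)^q\sup_\theta\nu_A(\mathcal B_\theta) \tag{13}$$
for every measurable family of sets $\mathcal B_\theta$.

For fixed $\theta$, the vector $f$ is deterministic. Under $\nu_A$, the mean of $f^\top x'$ has absolute value at most $q\|f\|_\infty$. Its moment generating function is bounded by the one obtained when indices are sampled with replacement [23, Theorem 4]. In that independent sum, each summand has $r$-th absolute moment at most $2\,r!\,|f|^2\|f\|_\infty^{r-2}$ for $r\ge2$. Bernstein's inequality gives
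$$|f^\top x'|\le q\|f\|_\infty+C\big(\sqrt{by}\,|f|+y\|f\|_\infty\big)$$
outside a set of $\nu_A$-measure $2e^{-y}$.

Take $y=C'q\log n$ with $C'$ large and apply (13). On (11), the pivots contribute at most $Cq\log n\,\|f\|_\infty$. Division by $\mathbf 1^\top x\ge b/2$ finishes the proof. ∎

Call $f$ *flat* if $\|f\|_\infty\le\sqrt b\,|f|$. A union bound shows that, with probability at least $1-n^{-18}$,
$$\|Xf\|_\infty\lesssim\|f\|/b,\qquad\text{and}\qquad\|Xf\|_\infty\lesssim\sigma|f|\ \text{ if }f\text{ is flat}. \tag{14}$$
Since $\|X_i\|\le1$, these bounds also hold in fourth mean when $f$ is normalized.

Define $Y_j=\mathbb E_jW$ and $Z_{j,s}=\mathbb E_j[W_s^\top W_s]$. Write $\operatorname{row}(M)=\max_s\|M_s\|$. Apply Lemma 4.1 to a top unit eigenvector of $Z_{j,s}$, which is $\mathcal F_j$-measurable. Then $\|Z_{j,s}\|$ is at most $L^C/b^2$ plus the conditional failure probability. With (12) and Jensen's inequality, this gives
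$$\mathbb E\operatorname{row}(Y_j)^4\le\mathbb E\max_s\|Z_{j,s}\|^2\lesssim b^{-4},\qquad\mathbb E\|Y_j\|^2\le\mathbb E\Big\|\sum_sZ_{j,s}\Big\|\lesssim b^{-1}. \tag{15}$$

**Lemma 4.2 (Adaptive isotropy).** *Let $B$ be deterministic and symmetric, with absolute row sums $\lesssim1$. Put $\beta=\sigma^2\operatorname{tr}B/(n-1)$. Then*
$$\mathbb E\big\|\mathbb E_j[W^\top BW]-\beta\Pi\big\|\lesssim b^{-3/2}.$$
*For every $\mathcal F_j$-measurable unit vector $f\perp\mathbf 1$, also $\mathbb E|(Wf)^\top B(Wf)-\beta|\lesssim b^{-3/2}$.*

*Proof.* Let $B^\circ$ be the off-diagonal part of $B$. Conditional independence gives
$$\mathbb E_j[W^\top BW]=\sum_sB_{ss}Z_{j,s}+Y_j^\top B^\circ Y_j .$$
This equals $\beta\Pi$ at $j=0$. Since $k\le L$, it suffices to bound one increment.

Given $\mathcal F_{j-1}$, the matrices $Z_{j,s}$ are independent with means $Z_{j-1,s}$. Apply (10) and the bound $\|\sum_sZ_{j,s}^2\|\le\max_s\|Z_{j,s}\|\,\|\sum_sZ_{j,s}\|$. By (15), the increment of the first term has expected norm $\lesssim b^{-3/2}$.

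The increment of the second term is
$$D^\top B^\circ Y_{j-1}+Y_{j-1}^\top B^\circ D+D^\top B^\circ D,\qquad D=Y_j-Y_{j-1}.$$
The rows of $D$ are conditionally independent and have mean zero. For a fixed matrix $M$, (10) gives
$$\mathbb E_{j-1}\|D^\top M\|\lesssim\mathbb E_{j-1}\big[\|D\|\operatorname{row}(M)+\operatorname{row}(D)\|M\|\big].$$
Left multiplication by $B^\circ$, or by a submatrix of it, increases both $\|\cdot\|$ and $\operatorname{row}(\cdot)$ by a factor $\lesssim1$. Taking $M=B^\circ Y_{j-1}$ and using (15) bounds the first two summands.

The third summand is four times the average of $D_U^\top B_{U,U^c}D_{U^c}$ over uniformly random subsets $U$. Condition on $U$ and $D_{U^c}$, and apply the same inequality. This proves the first assertion.

For the second, put $y=Wf$, and let $y'$ be a conditionally independent copy given $\mathcal F_j$. The Efron–Stein inequality, (12) and (14) give
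$$\mathbb E\operatorname{Var}(y^\top By\mid\mathcal F_j)\le2\,\mathbb E\sum_s(y_s-y'_s)^2(By)_s^2\lesssim b^{-3}.$$
Combine this with the first assertion. ∎

**Lemma 4.3 (Fresh noise).** *Let $f$ be flat and $\mathcal F_{j-1}$-measurable, with $|f|\le1$. Put $\xi=(W-Y_{j-1})f$. Then*
$$\mathbb E|Y_j\Gamma\xi|^2\lesssim\sigma^2/b^2 .$$
*For every $\mathcal F_{j-1}$-measurable unit vector $g$, also $\mathbb E(g^\top\Gamma\xi)^2\lesssim\sigma^2$.*

*Proof.* By (14), $\mathbb E\|\xi\|_\infty^4\lesssim\sigma^4$. Given $\mathcal F_{j-1}$, the coordinates of $\xi$ are independent and have mean zero. This proves the second assertion.

Row $s$ of $Y_j\Gamma$, denoted by $z$, is conditionally independent of $(\xi_t)_{t\ne s}$. Separate the term $z_s\xi_s$ from $z\xi$. All cross terms in the square of the remaining sum have mean zero. Therefore
$$\mathbb E(z\xi)^2\le2\,\mathbb E\big[\|z\|^2\|\xi\|_\infty^2\big]\lesssim\sigma^2/b^2,$$
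by (15) and Cauchy–Schwarz. Average over $s$. ∎

#### 4.2.3. Part (b)

Run either iteration from $v_0=0$, querying $v_j$ in round $j$. We allow one additional arbitrary query per round. With $t_j$ and $y_j$ as in (6), put
$$h_j=v_{j+1}-v_j,\qquad f_j=\Pi h_j-t_ju_j,\qquad e_j=|f_j|,\qquad\tau_j=|t_ju_j| .$$
Then $f_j$ is $\mathcal F_j$-measurable, $f_0=u_1=\bar u$, and $\tau_0=0$.

We work on the likely events supplied by (12), by (14) for $u_j$ and $f_j$, and by Lemma 4.2 for normalized $f_j$. If a QPI update is undefined, we continue it arbitrarily. This does not occur on these events.

*Step 1: actions are fixed outside $S$.* Proposition 3.1 gives $\tau_j\le6\kappa|\Pi v^\star|$ and $|u_j|\ge(1-3\kappa)|\Pi v^\star|$ for $j\ge1$. In particular, $|t_j|\le1$.

If $u_j$ is flat and $|u_j|\le2|\bar u|$, then (14), (6) and (5) give, in turn,
$$\|Xu_j\|_\infty\lesssim\sigma|u_j|,\qquad\|y_j\|_\infty\lesssim\sigma,\qquad\|u_{j+1}-\bar u\|_\infty\lesssim\sigma. \tag{16}$$
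By (8), the same two hypotheses then hold for $u_{j+1}$. Thus (16) holds for $1\le j\le k$.

These perturbations are much smaller than $b^{-1/3}$. At every state outside $S$, the action $\bar\pi(s)$ is therefore greedy for $v_j$. It is also nominally optimal for the costs $c+y_j$.

*Step 2: the increments obey a linear recursion.* We prove for $1\le j\le k$ that $f_j$ is flat and
$$f_j=\gamma\omega\Gamma Wf_{j-1}+\varepsilon_j,\qquad|\varepsilon_j|+\tau_j\le\eta\rho e_{j-1},\qquad\Big|\frac{e_j}{\rho e_{j-1}}-1\Big|\le2\eta. \tag{17}$$
The induction uses only that $f_{j-1}$ is flat and $\tau_{j-1}\le e_{j-1}$. Both hold initially, and the implicit constants do not grow with $j$.

Equations (5), (6), (14) and (16) give
$$\|\Pi h_j\|_\infty\lesssim\|y_j-y_{j-1}\|_\infty\lesssim\gamma\omega\sigma(e_{j-1}+\tau_j). \tag{18}$$
Define $\zeta_j$ by
$$(I-\gamma\bar P^{\bar\pi})h_j=\gamma\omega\big(Wf_{j-1}+t_jX^{\pi_j}u_j+\zeta_j\big).$$
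Subtract the nominal Bellman equations for $v_{j+1}=V(c+y_j)$ and $v_j=V(c+y_{j-1})$. Step 1 shows that $\zeta_j$ vanishes outside $S$.

At any state, $h_j(s)$ lies between the minimum and maximum over $a$ of $(y_j-y_{j-1})(s,a)+\gamma\bar P_{sa}h_j$. Hence (18) gives $\|\zeta_j\|_\infty\lesssim\sigma(e_{j-1}+\tau_j)$. With $g_j=\gamma\omega\Gamma Wf_{j-1}$, equations (7) and (9) yield
$$|\Pi h_j-g_j|\lesssim b^{-1/6}\rho e_{j-1}+\sigma\tau_j. \tag{19}$$

Lemma 4.2 with $B=\Gamma^\top\Gamma$ has $\beta=\sigma^2\varphi^2$. It gives
$$\big||g_j|-\rho e_{j-1}\big|\le\eta\rho e_{j-1}.$$
Apply the lemma again with $B=zz^\top$, where $z=\Gamma^\top\bar u/\|\bar u\|$. This is allowed because $\|z\|_\infty\lesssim n^{-1/2}$. We obtain
$$\frac{|\bar u^\top g_j|}{\sqrt n\,\|\bar u\|}\lesssim b^{-1/4}\rho e_{j-1}.$$
By (16), the same bound holds with $u_j$ in place of $\bar u$.

Now $t_ju_j$ is either zero or the projection of $\Pi h_j$ onto $u_j$. Thus (19) gives $\tau_j\lesssim b^{-1/6}\rho e_{j-1}+\sigma\tau_j$. Absorbing the last term proves (17). Finally, (18) gives $\|f_j\|_\infty\lesssim e_j$, so $f_j$ is flat.

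*Step 3: conclusion.* Iterating (17) gives $|\Pi h_k|=(1+O(k\eta))\rho^k|\Pi h_0|$. Proposition 3.1 gives $\operatorname{err}(v_j)=(1+O(\kappa))|\Pi h_j|$. Using this for $j=0$ and $j=k$ proves (b).

#### 4.2.4. Part (c)

Run the splitting iteration alongside the given algorithm. In round $j$, answer both the algorithm's query and the query $v_j$. Then $\hat v$ and $v_k$ are $\mathcal F_{k-1}$-measurable, and (17) applies.

Put $\xi_j=(W-Y_{j-1})f_{j-1}$, so that
$$f_j=\gamma\omega\Gamma Y_{j-1}f_{j-1}+\gamma\omega\Gamma\xi_j+\varepsilon_j. \tag{20}$$
The predictable fraction of the next increment is
$$\vartheta_j=\frac{\gamma\omega|\Gamma Y_jf_j|}{\rho e_j},\qquad\vartheta_0=0.$$

Jensen's inequality gives $Y_j^\top\Gamma^\top\Gamma Y_j\preceq\mathbb E_j[W^\top\Gamma^\top\Gamma W]$. By Lemma 4.2, it is therefore likely that
$$\gamma\omega\|\Gamma Y_j\|\le(1+\eta)\rho .$$
Apply Lemma 4.3 to $f_{j-1}/e_{j-1}$, replaced by zero when it is undefined or not flat. On the resulting likely event,
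$$\gamma^2\omega^2|\Gamma Y_j\Gamma\xi_j|\lesssim b^{-1/2}\rho^2e_{j-1}.$$
Multiply (20) by $\gamma\omega\Gamma Y_j$ and use (17). This gives
$$\vartheta_j\le(1+4\eta)\vartheta_{j-1}+3\eta,$$
so $\vartheta_{k-1}=O(k\eta)=o(1)$.

Choose an $\mathcal F_{k-1}$-measurable unit vector $g$ whose span contains $\Pi(\hat v-v_k)$. The second assertion of Lemma 4.3 and (20) show that $|g^\top f_k|/\sqrt n=o(e_k)$. Finally,
$$\Pi(v^\star-\hat v)=f_k-\Pi(\hat v-v_k)+\Pi(v^\star-v_{k+1}),$$
and the last term has size $O(\kappa e_k)$. Projecting onto $g^\perp$ yields
$$\operatorname{err}(\hat v)\ge(1-o(1))e_k=(1-o(1))\rho^k|\Pi v^\star|.\qquad∎$$

### 4.3. Proof of Theorem 3.4

The deletion argument of Section 4.2.1 shows that the optimal policy is unique for almost every $c$. Let $P^\star$ and $c^\star$ be its matrix and cost. Put $x_k=v_k-v^\star$ and $D_k=P^\star-\widetilde P_k$. Let $\Pi_k$ and $\Pi_\star$ project onto $\{\mathbf 1,v_k\}^\perp$ and $\{\mathbf 1,v^\star\}^\perp$.

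Whenever $\pi_k$ is optimal, $D_k$ annihilates $\mathbf 1$ and $v_k$, and
$$(I-\gamma P^\star)x_{k+1}=\gamma D_k(x_k-x_{k+1}). \tag{21}$$
Call a matrix *transversal* if its range and $\operatorname{span}\{\mathbf 1,c^\star\}$ together span $\mathbb R^n$.

*Generic properties.* We claim that the following hold almost everywhere:

- all updates are defined, and $x_k\ne0$ for every $k$;
- $v^\star$ and all $v_k$ are nonconstant;
- all $D_k$, and $(P^\star-P_{\rm prior})\Pi_\star$, are transversal.

Fix a finite sequence of policies and a candidate optimal policy, and run (4) formally with them. The relevant quantities are rational functions of $(P,c,v_0)$ on the affine space $P\mathbf 1=\mathbf 1$. There are countably many such choices. It therefore suffices to find, for each, one point at which the claim holds up to the given step.

Make all actions identical, with a nonconstant cost $c$ and matrix $P_{\rm prior}+\epsilon A$. Put $w=(I-\gamma P_{\rm prior})^{-1}c$. Choose $A$ to annihilate $\mathbf 1$ and $w$, and to map their orthogonal complement onto $\{\mathbf 1,c\}^\perp$. Choose $v_0$ near $w$ with $w\notin\operatorname{span}\{\mathbf 1,v_0\}$.

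As $\epsilon\to0$, the vector $v^\star$ and each later iterate tend to $w$. The matrices in the claim, divided by $\epsilon$, stay near $A$. This proves all the properties except $x_k\ne0$.

If $x_{k+1}=0$, then (21) gives $\operatorname{span}\{\mathbf 1,v_k\}=\operatorname{span}\{\mathbf 1,v^\star\}$. This is impossible for $k=0$ and small $\epsilon$. For $k\ge1$, it puts $(I-\gamma P^\star)x_k$ in both $\operatorname{span}\{\mathbf 1,c^\star\}$ and the range of $D_{k-1}$. These spaces intersect trivially, so $x_k=0$. Descending to $k=0$ proves the claim.

*The rate.* Suppose that $\|x_k\|^{1/k}\to0$. Then $\pi_k$ is eventually optimal and $\sum_k\|\Pi_k-\Pi_{k-1}\|<\infty$.

With the fixed prior, $D_k\to(P^\star-P_{\rm prior})\Pi_\star$. With the recursive prior, eventually
$$D_k=D_{k-1}\Pi_k=D_{k-1}(I+\Pi_k-\Pi_{k-1}),$$
and the product of these factors from a late enough index converges to an invertible matrix. In both cases $D_k$ converges to a transversal matrix $D$ of rank $n-2$, with kernel $\operatorname{span}\{\mathbf 1,v^\star\}$. The ranges converge as well, since the rank is eventually constant.

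Along a subsequence, $\|x_{k+1}\|/\|x_k\|\to0$ and $x_k/\|x_k\|\to z$. Equation (21) gives $Dz=0$, so $(I-\gamma P^\star)z\in\operatorname{span}\{\mathbf 1,c^\star\}$. The same equation one step earlier puts this nonzero vector in the range of $D$. This contradicts transversality and $\operatorname{rank}D=n-2$. ∎

### 4.4. Proof of Proposition 3.5

Each constraint set is convex and contains $P$. Therefore
$$\|P-\widetilde P_{k+1}\|_F^2\le\|P-\widetilde P_k\|_F^2-\|\widetilde P_{k+1}-\widetilde P_k\|_F^2,$$
and $\widetilde P_{k+1}-\widetilde P_k\to0$. The iterates are bounded because the models are stochastic. Hence
$$(P-\widetilde P_k)v_{k+1}=(\widetilde P_{k+1}-\widetilde P_k)v_{k+1}\to0 .$$
If $v^{\pi_k}$ is the true value of $\pi_k$, then
$$v^{\pi_k}-v_{k+1}=\gamma(I-\gamma P^{\pi_k})^{-1}(P-\widetilde P_k)^{\pi_k}v_{k+1}\to0 .$$

The approximate PI bound [24, Proposition 6.2] states that greedy updates with sup-norm evaluation errors at most $\delta$ satisfy
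$$\limsup_k\|v^{\pi_k}-v^\star\|_\infty\le\frac{2\gamma\delta}{(1-\gamma)^2}.$$
It applies here, eventually, for every $\delta>0$. ∎

## 5. Limitations and Future Research

We have identified the best possible error after a given number of Bellman evaluations in model (1), and shown that QPI attains it. This is an average-case result. It gives no discount-independent guarantee for every MDP.

Theorem 3.2 is asymptotic. For the sizes $n=50$ and $b=10$ used in [1], the formula gives $\rho\approx0.40\gamma$, but our proof does not cover those sizes. We have not optimized $\alpha$. Some restriction on $k$ is necessary, since $n$ queries determine $P$.

The lower bound counts products with $P$. It does not apply to methods that read entries of $P$ or multiply by its transpose. Query optimality also does not imply optimal running time. With the uniform prior, a QPI step costs as much as a VI step, up to a constant factor. An action-dependent prior requires planning in the nominal MDP, and Proposition 3.5 requires a projection and a linear solve.

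Finally, when $K$ is large, a few directions of the nominal resolvent may dominate the error. An algorithm could query those directions in advance, so memory may improve the rate. Determining the optimal error in that regime remains open.

## References

1. M. A. S. Kolarijani and P. Mohajerin Esfahani. From optimization to control: Quasi policy iteration. arXiv:2311.11166.
2. R. Bellman. A Markovian decision process. *J. Math. Mech.*, 1957.
3. R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
4. M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 1979.
5. V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Oper. Res.*, 2023.
6. M. Geist and B. Scherrer. Anderson acceleration for reinforcement learning. arXiv:1809.09501.
7. J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
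8. J. Lee, A. Rakhsha, E. K. Ryu and A.-m. Farahmand. Deflated dynamics value iteration. *TMLR*, 2025.
9. A. Rakhsha, A. Wang, M. Ghavamzadeh and A.-m. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
10. A. Rakhsha, M. Kemertas, M. Ghavamzadeh and A.-m. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024.
11. T. W. Archibald, K. I. M. McKinnon and L. C. Thomas. On the generation of Markov decision processes. *J. Oper. Res. Soc.*, 1995.
12. W. Zhou, Y. Mo and W. Yu. A globally convergent line-search quasi-Newton method for discounted Markov decision processes. arXiv:2611.11073.
13. T. E. Morton and W. E. Wecker. Discounting, ergodicity and convergence for Markov decision processes. *Management Sci.*, 1977.
14. F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
15. M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
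16. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
17. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
18. J. J. Moré and J. A. Trangenstein. On the global convergence of Broyden's method. *Math. Comp.*, 1976.
19. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
20. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
21. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
22. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
23. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
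24. D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
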